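# A Square-Root Law for Integrated Variance Reduction with Shared Operations

Claude

*Autonomous unpublished manuscript*

## Abstract

Object-Flow Machine Learning (OFML) shares one module per operation type across experimental protocols. Its observations are selected by integrated variance reduction (IVR), which is known to be consistent for correctly specified models. We ask how much of the benefit of sharing IVR is guaranteed to obtain.

Consider exact Bayesian inference with Gaussian noise, $N$ candidate inputs, and bounded responses that are Lipschitz in $\operatorname{polylog}N$ parameters. At a fixed signal-to-noise ratio, random sampling reaches any fixed mean squared error after $\operatorname{polylog}N$ observations. We prove that the worst case for IVR is $\sqrt N$ observations, with upper and lower bounds that match up to logarithmic factors. The lower bound also holds for a chain of linear modules with independent Gaussian weights, where IVR measures only blank samples.

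Once the response range reaches $\sqrt{2\log N}$ noise standard deviations, exact IVR can need $N/8$ observations, and the constant $2$ is sharp. The covariance-based approximation used in the OFML experiments still obeys the square-root law there. For Lipschitz models with finitely many parameters and $d$ continuous inputs, the worst-case error exponent of IVR is $4/(4+d)$, whereas random sampling attains the exponent $1$.

## 1 Introduction

A few laboratory operations can be combined into exponentially many protocols. The OFML framework of Ozaki, Kaizu, and Takahashi (2026) exploits this by learning one module per operation type from terminal measurements. The number of unknown parameters can then be far smaller than the number $N$ of candidate experiments.

Theorem 5.5 of Ozaki et al. shows that the posterior mean converges uniformly when IVR selects the observations. The theorem gives no rate. The natural improvement would be a rate governed by the size of the modules and not by $N$. Random sampling has such a rate for bounded responses, and IVR outperformed random sampling on their benchmark.

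We show that this improvement is false, and we identify the dependence on $N$ that replaces it. Composition can make the responses at different inputs uncorrelated even though a few parameters determine all of them. One observation of such a response reduces the integrated variance by about $1/N$. The $t$-th repetition of a simple calibration reduces it by about $1/t^2$. IVR therefore prefers the calibration until $t$ is of order $\sqrt N$. Our upper bound shows that, at a fixed signal-to-noise ratio, no model with few parameters can delay IVR much longer.

The paper has three main results.

1. For bounded responses, we bound the error of IVR in terms of the information about the modules (Theorem 4.1). The resulting $\sqrt N$ dependence is attained (Theorem 4.3). The same delay occurs for linear modules with Gaussian priors (Theorem 4.2).
2. Exact IVR can need a constant fraction of $N$ observations when the response range is $\sqrt{2\log N}$ times the noise level, and this threshold is sharp. Its covariance-based approximation then has a quadratically better worst case (Corollary 4.4).
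3. For Lipschitz parametric models with $d$ continuous inputs, the worst-case exponent of IVR is $4/(4+d)$ (Theorem 4.5). This is the nonparametric Lipschitz exponent $2/(2+d)$ of Stone (1982) with the dimension halved.

All our examples satisfy the assumptions of the consistency theorem of Ozaki et al., and IVR is maximized without error.

## 2 Related Work

**Consistency and rates.** IVR goes back to Cohn et al. (1996). Bect et al. (2019) proved consistency for Gaussian-process priors and left rates for future work. Ozaki et al. (2026) extended consistency to composed modules, and we use their covariance lower bound on the gain. Hübotter et al. (2024) obtained rates for Gaussian processes under a submodularity assumption. Mussmann (2026) found the approximation ratio of greedy variance reduction in Bayesian linear regression, up to constants. These quantitative results concern Gaussian posteriors. Our upper bounds require neither Gaussianity nor submodularity.

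**Failures of myopic design.** The closest lower bound is that of Golovin et al. (2010). They constructed noiseless problems with $n$ hypotheses on which myopic value of information costs $\Omega(n/\log n)$ times the optimum; see also Chen et al. (2017). Theorem 4.3(b) borrows their idea of luring a greedy policy into sequential search. In our setting the tests are the prediction targets themselves, the noise is Gaussian, and the better policy is random sampling. The square-root law shows that a lure as strong as theirs is impossible here at a fixed noise level.

**Proof techniques.** Bounding a sum of posterior variances by mutual information follows Srinivas et al. (2010). For non-Gaussian posteriors we use Pinsker's inequality, as Kujala (2016) does. The covering bound on information is standard (Yang and Barron, 1999). Parities are the classical obstacle to learning from correlations (Blum et al., 1994), and the level $\sqrt{2\log N}$ is familiar from sparse detection (Donoho and Jin, 2004). The new step is Lemma B.1, which forces IVR to select an informative point whenever the posterior covariance has a large Hilbert–Schmidt norm.

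## 3 Problem Setting

A protocol is a directed acyclic graph whose nodes carry operation types. Each type has a parametric module. A node applies its module to its external input and the outputs of its parents, and the terminal node returns a scalar.

Let $\mathcal X$ be the compact set of inputs of all target protocols, with a probability measure $\nu$ of full support. Let $\theta\in\Theta$ collect the module parameters, and let $f_\theta:\mathcal X\to\mathbb R$ be the composed response, which is continuous. The model is correctly specified: $\theta$ is drawn from the prior and $f=f_\theta$.

A policy selects $x_{t+1}$ from the data $\mathcal D_t$ and observes $f(x_{t+1})$ plus independent $\mathcal N(0,\xi^2)$ noise. There are no initial data. Write $\mu_t$, $k_t$, and $s_t^2(x)=k_t(x,x)$ for the posterior mean, covariance, and variance. Let $K_t$ be the operator on $L^2(\nu)$ with kernel $k_t$, and put

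$$V_t=\int s_t^2\,d\nu=\operatorname{tr}K_t .$$

The Bayes mean squared error equals $\mathbb EV_t$ and is nonincreasing in $t$. It is at most $\mathbb E\|s_t^2\|_\infty$ and at most $\mathbb E\|\mu_t-f\|_\infty^2$. Our lower bounds therefore apply to both quantities in the consistency theorem.

The gain $\Delta_t(x)$ is the expected decrease of $V_t$ from one observation at $x$. The posterior mean predicts at least as well as any affine function of that observation. Hence (Ozaki et al., 2026, Appendix B)

$$\Delta_t(x)\ \ge\ \underline\Delta_t(x):=\int\frac{k_t(x,x')^2}{s_t^2(x)+\xi^2}\,\nu(dx').\tag{1}$$

We compare four policies, with ties broken by any measurable rule.

- **Exact IVR** maximizes $\Delta_t$.
- **Linear IVR** maximizes $\underline\Delta_t$. This is the version used in the experiments of Ozaki et al.
- **MaxVar** maximizes $s_t^2$.
- **Random** draws each input independently from $\nu$.

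The word IVR without qualification refers to both versions. We write $I_T=I(\theta;\mathcal D_T)$ for the mutual information collected by the policy under discussion.

**Assumption 3.1 (Bounded Range).** For all $x,\theta,\theta'$, we have $|f_\theta(x)-f_{\theta'}(x)|\le B$. Put $A=1+B^2$.

**Assumption 3.2 (Finitely Many Parameters).** We have $\Theta\subseteq[-1,1]^D$ and $\|f_\theta-f_{\theta'}\|_\infty\le\Lambda\|\theta-\theta'\|_\infty$ for some $\Lambda>0$.

**Example.** A sample is dispensed at a dose $x\in\{0,1\}$, passes through $L$ stages, and is measured. Each stage offers two operation types, so the protocols are indexed by $p\in\{0,1\}^L$. The state has dimension $r=L+1$. Dispensing and the stages are linear, and the readout has an offset:

$$f(p,x)=b+x\,g_p,\qquad g_p=a^\top W_{L,p_L}\cdots W_{1,p_1}u.\tag{2}$$

All weights are independent. The offset $b$ and the entries of $a$ are $\mathcal N(0,1)$. The entries of $u$ and of the $2L$ matrices are $\mathcal N(0,1/r)$. The measure $\nu$ is uniform on the $N=2^{L+1}$ candidates. We call a candidate with $x=0$ a *blank*.

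## 4 Theoretical Analysis

Except in Theorem 4.2, we measure responses in units of the noise, so that $\xi=1$.

### 4.1 Upper Bounds

**Theorem 4.1 (Error in Terms of Information).** Under Assumption 3.1, the following hold for every prior and every $T\ge1$.

(a) Random and MaxVar satisfy $\mathbb EV_T\le 9AI_T/T$.

(b) Linear IVR satisfies $\sum_{t<T}\mathbb E\|K_t\|_{\rm HS}\le 9A^2I_T$. If $|\mathcal X|=N$, then

$$\mathbb EV_T\le 9A^2\sqrt N\,I_T/T .$$

(c) For $q\in[1,2]$, put $C_q=288Ae^{(q-1)B^2/2}$. Exact IVR satisfies $\sum_{t<T}\mathbb E(\|K_t\|_{\rm HS}/A)^{2/q}\le C_qI_T$. If $|\mathcal X|=N$, then

$$\mathbb EV_T\le A\sqrt N\,(C_qI_T/T)^{q/2}.$$

(d) If $|\mathcal X|=N$, both versions of IVR satisfy $\mathbb EV_T\le AN/T$.

Under Assumption 3.2, every policy has $I_T\le D\log(1+\Lambda\sqrt T)+2$.

**Proof outline.** The posterior variances at the selected points sum to at most $9AI_T$ in expectation (Lemma A.1). Averaging (1) shows that some point has gain at least $\|K_t\|_{\rm HS}^2/A$. A point of small variance cannot have a large gain (Lemma B.1), so IVR selects a point whose variance is at least a power of $\|K_t\|_{\rm HS}$. The factor $\sqrt N$ comes from $\operatorname{tr}K_t\le\sqrt N\|K_t\|_{\rm HS}$.

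### 4.2 Lower Bounds on Finite Candidate Sets

**Theorem 4.2 (Linear Modules with Gaussian Priors).** Consider model (2) with $0<\xi\le1$. If $T+1\le\xi\sqrt N/5$, then the first $T$ observations of IVR are all blanks, and $V_T\ge1/2$. In the same model, Random satisfies

$$\mathbb EV_T\le C\sqrt{L^3\log(2TL/\xi)/T}$$

for an absolute constant $C$.

At a fixed noise level, IVR thus needs a number of observations exponential in the depth $L$, while Random needs $O(L^3\log L)$. The conclusion for IVR also holds if repeated observations are forbidden, because there are $N/2$ distinct blanks.

Model (2) is unbounded. The next theorem gives examples within the scope of Theorem 4.1.

**Theorem 4.3 (Matching Lower Bounds).** Let $N=2^{L+1}$ with $L\ge3$. There are OFML models with $N$ equally weighted candidates and independent module priors that satisfy Assumptions 3.1 and 3.2 and have the following properties.

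(a) In the first model, $B=2$, $D=2L+1$, and $\Lambda=1$. Both versions of IVR have $\mathbb EV_T\ge1/8$ for $T\le c\sqrt N$, where $c>0$ is absolute.

(b) In the second model, $B=\Lambda=\sqrt{2\log N}$ and $D=L$. Exact IVR has $\mathbb EV_T\ge\max\{V_0/4,\ 1/3200\}$ for $T<N/8$.

**Proof outline.** In Theorems 4.2 and 4.3(a), the responses that carry most of the variance are mutually uncorrelated, and IVR keeps refining one scalar. In Theorem 4.3(b), one input has a large response whose location reveals all parameters. Exact IVR rates the small chance of finding it above any other observation, so it searches input by input.

**Corollary 4.4 (Square-Root Law).** Fix $0<\epsilon\le10^{-4}$ and $k\ge2$, and let $N$ range over large powers of two. Consider all models with $N$ candidates that satisfy Assumptions 3.1 and 3.2 with $D\le(\log N)^k$ and $\Lambda\le N^k$. The worst-case number of observations needed for $\mathbb EV_T\le\epsilon$ is as follows, up to powers of $\log N$.

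| Policy | Fixed $B\ge2$ | $B^2=\beta\log N$, $0<\beta<2$ | $B^2=\beta\log N$, $\beta\ge2$ |
|---|---|---|---|
| Random, MaxVar | $1$ | $1$ | $1$ |
| Linear IVR | $\sqrt N$ | $\sqrt N$ | $\sqrt N$ |
| Exact IVR | $\sqrt N$ | between $\sqrt N$ and $N^{\kappa(\beta)}$ | $N$ |

Here $\beta$ is fixed, and $\kappa(\beta)=\min_{1\le q\le2}\{1/q+(q-1)\beta/2\}$ is less than $1$ for $\beta<2$.

*Proof.* For $T\le N^2$, both $I_T$ and $A$ are polylogarithmic in $N$. The upper bounds then follow from Theorem 4.1. For exact IVR, use (c) with $q=2$ in the first column, (c) with the minimizing $q$ in the second, and (d) in the third. The function minimized in $\kappa$ equals $1$ at $q=1$ and has derivative $\beta/2-1$ there. The lower bounds follow from Theorem 4.3. ∎

### 4.3 Continuous Inputs

**Theorem 4.5 (Worst-Case Exponent).** Let $d\ge1$.

(a) Suppose that Assumption 3.2 holds, that each target protocol has a compact input set of at most $d$ real variables, and that each $f_\theta$ is $\Lambda$-Lipschitz on each of these finitely many sets. For $T\ge2$,

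$$\mathbb EV_T\le C(\log T/T)^{4/(4+d)}\ \text{ under IVR},\qquad \mathbb EV_T\le C\log T/T\ \text{ under Random and MaxVar},$$

where $C$ depends on the model.

(b) For every $\delta\in(0,1]$, there is one such model with $D=O(d/\delta)$ in which both versions of IVR satisfy

$$\mathbb EV_T\ge c\,T^{-4/(4+d)-\delta}\qquad\text{for all }T\ge1,$$

where $c>0$ depends on $d$ and $\delta$.

**Proof outline.** At resolution $\epsilon$, a Lipschitz response has about $\epsilon^{-d}$ effective candidates, and we apply the square-root law to them. The example places uncorrelated bumps at a sequence of resolutions and reads their signs from the digits of finitely many parameters.

**Remark 4.6.** The loss is easy to avoid. If every second observation is selected by Random or MaxVar, the proof of Theorem 4.1(a) gives $\mathbb EV_T\le9AI_T/\lfloor T/2\rfloor$ for $T\ge2$, whatever selects the other observations.

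## 5 Conclusion

The consistency theorem for OFML cannot be strengthened to a guarantee that depends only on the size of the modules. With bounded responses, few parameters, and a fixed signal-to-noise ratio, the best possible guarantee for IVR is $\sqrt N$ observations, up to logarithmic factors. At a high signal-to-noise ratio, computing the gain exactly raises the worst case to $N$.

Our bounds count observations and assume an exact posterior, so they say nothing about the cost of inference. We have not determined the exponent of exact IVR for $0<\beta<2$, or whether the factor $I_T$ in Theorem 4.1(b) is necessary in full. The lower bounds also do not cover the squared-exponential modules in the benchmarks of Ozaki et al.

## Overview of the Appendix

Appendix A collects two information bounds. Appendices B, C, D, and E prove Theorems 4.1, 4.2, 4.3, and 4.5, respectively.

## A Notation and Information Bounds

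The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\nu)$, and $\mathbb E_t$ denotes expectation given $\mathcal D_t$. Let $\mu^y$ be the posterior mean after a further observation $y$ at $x$. The law of total variance gives

$$\Delta_t(x)=\mathbb E_t\|\mu^y-\mu_t\|^2.$$

Let $\iota_t(x)$ be the mutual information between $\theta$ and this observation under the current posterior. The chain rule gives $I_T=\sum_{t<T}\mathbb E\,\iota_t(x_{t+1})$.

**Lemma A.1.** Let $\xi=1$, and let $Z,Z'$ be independent posterior draws of $f(x)$. Then

$$\iota_t(x)\ge\tfrac1{18}\,\mathbb E_t\min\{(Z-Z')^2,1\}.$$

Under Assumption 3.1, every policy satisfies $\sum_{t<T}\mathbb E s_t^2(x_{t+1})\le9AI_T$.

*Proof.* Write $P_z=\mathcal N(z,1)$, and let $\bar P$ be the predictive law. Pinsker's inequality and the triangle inequality give

$$\iota_t(x)=\mathbb E_t\operatorname{KL}(P_Z\,\|\,\bar P)\ge2\,\mathbb E_t\operatorname{TV}(P_Z,\bar P)^2\ge\tfrac12\,\mathbb E_t\operatorname{TV}(P_Z,P_{Z'})^2.$$

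The distance $\operatorname{TV}(P_z,P_{z'})$ is concave and increasing in $|z-z'|$, and it exceeds $1/3$ at $|z-z'|=1$. It is therefore at least $\frac13\min\{|z-z'|,1\}$, which proves the first claim.

Under Assumption 3.1, $\min\{(Z-Z')^2,1\}\ge(Z-Z')^2/A$. Since $\mathbb E_t(Z-Z')^2=2s_t^2(x)$, summing over $t$ proves the second claim. ∎

**Lemma A.2.** Let $\theta'$ be a random parameter that is conditionally independent of $\mathcal D_T$ given $\theta$. Then

$$I_T\le I(\theta;\theta')+\frac1{2\xi^2}\sum_{t=1}^T\mathbb E\bigl(f_\theta(x_t)-f_{\theta'}(x_t)\bigr)^2.$$

If $\xi=1$ and Assumption 3.2 holds, then $I_T\le D\log(1+\Lambda\sqrt T)+2$.

*Proof.* The chain rule and data processing give $I_T\le I(\theta;\theta')+I(\theta;\mathcal D_T\mid\theta')$. The last term is at most the mean Kullback–Leibler divergence between the laws of $\mathcal D_T$ under $\theta$ and under $\theta'$. The policy is the same under both laws, so this divergence is the stated sum.

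For the second claim, split $[-1,1]^D$ into $m^D$ equal cubes, where $m=\lceil\Lambda\sqrt T\rceil$. Let $\theta'$ be a fixed point of $\Theta$ in the cube containing $\theta$. Then $I(\theta;\theta')\le D\log m$ and $\|f_\theta-f_{\theta'}\|_\infty\le2/\sqrt T$. ∎

## B Proof of Theorem 4.1

**Lemma B.1.** Let $\xi=1$, let Assumption 3.1 hold, and write $\sigma=s_t^2(x)$.

(i) We have $\underline\Delta_t(x)\le\|K_t\|_{\rm op}\,\sigma$.

(ii) If $\sigma\le1$, then for every $q\in[1,2]$,

$$\Delta_t(x)\le8\|K_t\|_{\rm op}\,\sigma+16B^2\sigma^qe^{q(q-1)B^2/2}.$$

(iii) If $|f(x)-\mu_t(x)|\le1$ almost surely under the posterior, then $\Delta_t(x)\le4\|K_t\|_{\rm op}\,\sigma$.

*Proof.* Put $F=f-\mu_t$ and $Z=F(x)$. Then $\|F\|\le B$, $|Z|\le B$, and $\mathbb E_tF=0$. For a scalar random variable $w$, apply Cauchy–Schwarz to $\mathbb E_t[\langle F,e\rangle w]$ for each unit vector $e$. This gives

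$$\|\mathbb E_t[Fw]\|^2\le\|K_t\|_{\rm op}\,\mathbb E_tw^2.\tag{3}$$

Taking $w=Z$ proves (i).

For (ii), subtract $\mu_t(x)$ from the observation $y$, and let $\phi$ be the standard normal density. For fixed $y$, define $\ell_y=e^{Zy-Z^2/2}$ and $\bar\ell_y=\mathbb E_t\ell_y$. The predictive density is $\phi(y)\bar\ell_y$. Jensen's inequality gives $\bar\ell_y\ge e^{-\sigma/2}\ge1/2$.

By Bayes' rule, $\mu^y-\mu_t=(u_y+v_y)/\bar\ell_y$, where

$$u_y=\mathbb E_t\bigl[F(\ell_y-1)\mathbf 1_{|Z|\le1}\bigr],\qquad v_y=\mathbb E_t\bigl[F(\ell_y-1)\mathbf 1_{|Z|>1}\bigr].$$

Consequently,

$$\Delta_t(x)=\int\frac{\|u_y+v_y\|^2}{\bar\ell_y}\,\phi(y)\,dy.$$

For $|Z|\le1$, we have $\int(\ell_y-1)^2\phi(y)\,dy=e^{Z^2}-1\le2Z^2$. Inequality (3) therefore gives

$$\int\frac{\|u_y\|^2}{\bar\ell_y}\,\phi(y)\,dy\le4\|K_t\|_{\rm op}\,\sigma.\tag{4}$$

In case (iii), $\sigma\le1$ and $v_y=0$, so (4) proves (iii).

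To bound $v_y$, put $\pi=\mathbb P_t(|Z|>1)\le\sigma$ and $U_y=\mathbb E_t[\ell_y\mathbf 1_{|Z|>1}]\le\bar\ell_y$. Then

$$\|v_y\|\le B(U_y+\pi),\qquad U_y^2/\bar\ell_y\le\min\{U_y,2U_y^2\}\le2U_y^q.$$

Hölder's inequality gives $U_y^q\le\pi^{q-1}\mathbb E_t[\ell_y^q\mathbf 1_{|Z|>1}]$. Moreover, $\int\ell_y^q\phi(y)\,dy=e^{q(q-1)Z^2/2}$. Hence

$$\int\frac{\|v_y\|^2}{\bar\ell_y}\,\phi(y)\,dy\le4B^2\bigl(\pi^qe^{q(q-1)B^2/2}+\pi^2\bigr)\le8B^2\sigma^qe^{q(q-1)B^2/2}.$$

Combining this bound and (4) with $\|u_y+v_y\|^2\le2\|u_y\|^2+2\|v_y\|^2$ proves (ii). ∎

*Proof of Theorem 4.1.* Write $\sigma_t=s_t^2(x_{t+1})$ and $h_t=\|K_t\|_{\rm HS}$. Then $\|K_t\|_{\rm op}\le h_t\le V_t\le A$. When $|\mathcal X|=N$, we also have $V_t\le\sqrt N h_t$. Averaging (1) over $x\sim\nu$ gives

$$\max_x\Delta_t(x)\ge\max_x\underline\Delta_t(x)\ge h_t^2/A.\tag{5}$$

(a) Both policies have $\mathbb E\sigma_t\ge\mathbb EV_t\ge\mathbb EV_T$ for $t<T$. Apply Lemma A.1.

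(b) Inequality (5) and Lemma B.1(i) give $\sigma_t\ge h_t/A$. Lemma A.1 then bounds $\sum_{t<T}\mathbb Eh_t$. The second claim follows from $\mathbb EV_T\le\sqrt N\,\mathbb Eh_t$ for $t<T$.

(c) We show that

$$\sigma_t\ge\tfrac1{32}\,e^{-(q-1)B^2/2}(h_t/A)^{2/q}.\tag{6}$$

This is immediate if $\sigma_t>1$ or $h_t=0$. Otherwise, (5) implies that one of the two terms in Lemma B.1(ii) is at least $h_t^2/(2A)$.

If it is the first term, then $\sigma_t\ge h_t/(16A)$. This implies (6), because $h_t/A\le1$ and $2/q\ge1$. If it is the second term, then $\sigma_t^q\ge\frac1{32}e^{-q(q-1)B^2/2}(h_t/A)^2$, which also implies (6).

Summing (6) and applying Lemma A.1 proves the first claim. By Jensen's inequality, each term of that sum is at least $(\mathbb EV_T/(A\sqrt N))^{2/q}$, which proves the second.

(d) Put $w_t=\mathbb EV_t$. By (1), (5), and Jensen's inequality, $w_{t+1}\le w_t-w_t^2/(AN)$. Thus $1/w_{t+1}\ge1/w_t+1/(AN)$ as long as $w_{t+1}>0$, and the claim follows.

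The final statement is Lemma A.2. ∎

## C Proof of Theorem 4.2

Given $u$ and the matrices, $g_p$ is $\mathcal N(0,\rho)$, where $\rho$ is the squared norm of the last state. The variable $\rho$ is distributed as a product of $L+1$ independent $\chi_r^2/r$ variables. Therefore $\mathbb E\rho=1$ and $\mathbb E\rho^2=(1+2/r)^{L+1}\le e^2$.

**IVR.** Suppose that the first $t$ observations are blanks. Then $b$ has posterior $\mathcal N(m,v)$ for some $m$, with $v=\xi^2/(\xi^2+t)$. The other weights keep their prior and are independent of $b$. Put

$$\alpha=\frac v{v+\xi^2}=\frac1{1+\xi^2+t}\ge\frac1{t+2}.$$

At a blank, $\Delta_t=\underline\Delta_t=\alpha^2(v+\xi^2)$.

Now consider an observation $y$ at $(p,1)$. Write $y-m=g_p+\eta$, where $\eta$ is the sum of $b-m$ and the noise.

For $p'\ne p$, the product $g_{p'}$ contains a matrix that does not occur in $g_p$. Changing the sign of this matrix preserves the prior and $y$, and it negates $g_{p'}$. Hence $\mathbb E_t[g_{p'}\mid y]=0$. At every candidate other than $(p,1)$, the posterior mean therefore moves by

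$$\hat b=\mathbb E_t[b-m\mid y]=\alpha\,\mathbb E_t[\eta\mid y].$$

The candidate $(p,1)$ has weight $1/N$ and variance at most $2$. Since $\operatorname{Var}_t(\eta\mid y)=\operatorname{Var}_t(g_p\mid y)$, we obtain

$$\Delta_t(p,1)\le\mathbb E_t\hat b^2+\frac2N=\alpha^2\Bigl(v+\xi^2-\mathbb E_t\operatorname{Var}_t(g_p\mid y)\Bigr)+\frac2N.$$

Revealing $\rho$ can only reduce the expected conditional variance, and $\eta$ has variance at least $\xi^2$. By Cauchy–Schwarz,

$$\mathbb E_t\operatorname{Var}_t(g_p\mid y)\ge\mathbb E\frac{\rho\,\xi^2}{\rho+\xi^2}\ge\frac{\xi^2(\mathbb E\rho)^2}{\mathbb E[\rho(\rho+\xi^2)]}\ge\frac{\xi^2}9.$$

Thus $\underline\Delta_t(p,1)\le\Delta_t(p,1)$ is strictly below the gain of a blank whenever $(t+2)^2<\xi^2N/18$. This condition holds for all $t<T$. By induction, the first $T$ observations are blanks. Half of the candidates still have variance at least $1$, so $V_T\ge1/2$.

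**Random.** The model has $D=2Lr^2+2r+1=O(L^3)$ weights. Put $\gamma=1-\xi^2/(TL)$ and $\theta'=\gamma\theta+\sqrt{1-\gamma^2}\,\theta''$, where $\theta''$ is an independent prior draw. Then $I(\theta;\theta')\le\frac D2\log(TL/\xi^2)$.

Each monomial of $g_p$ has $L+2$ independent factors. At every candidate, therefore,

$$\mathbb E(f_\theta-f_{\theta'})^2\le2(1-\gamma)+2(1-\gamma^{L+2})\le2(L+3)(1-\gamma).$$

The inputs selected by Random are independent of $(\theta,\theta')$. Lemma A.2 gives $I_T\le\frac D2\log(TL/\xi^2)+4$.

Let $Y_t$ be the difference of two independent posterior draws of $f(x_{t+1})$, and put $\alpha_t=\min\{Y_t^2/\xi^2,1\}$. Lemma A.1, applied to $f/\xi$, gives $\sum_{t<T}\mathbb E\alpha_t\le18I_T$.

Each draw has the same marginal law as $f(x_{t+1})$. Since $\mathbb Eg_p^4\le3e^2$, the moment $\mathbb EY_t^4$ is bounded by an absolute constant. The inequality $Y_t^2\le(1+Y_t^2)\sqrt{\alpha_t}$ and Cauchy–Schwarz now give

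$$2\,\mathbb EV_T\le\mathbb EY_t^2\le C\sqrt{\mathbb E\alpha_t}\qquad(t<T).$$

Choosing the $t$ with the smallest $\mathbb E\alpha_t$ completes the proof. ∎

## D Proof of Theorem 4.3

Below we specify some modules only at the finitely many inputs that occur. They extend to Lipschitz functions on the whole input space.

A *calibration protocol* is a target protocol of $\nu$-mass $1/2$ whose response is a constant $b$. The constant is uniform on $[-1,1]$ and independent of all other parameters.

**Lemma D.1.** There is an absolute constant $c_1>0$ with the following property. Let $\xi=1$, and suppose that the model has a calibration protocol. Let $U$ be a set of inputs of other protocols such that $f|_U$ is independent of $f|_{\mathcal X\setminus U}$. If $\sup_U\Delta_0<c_1/T^2$, then both versions of IVR satisfy

$$\mathbb EV_T\ge\tfrac14\int_Us_0^2\,d\nu.$$

*Proof.* Generate the calibration observations in advance, and let $\bar y_n$ be the mean of the first $n$. By the strong law of large numbers, there is a constant $C_1$ such that the event

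$$G=\bigl\{|b|\le\tfrac12\bigr\}\cap\bigl\{|\bar y_n-b|\le\tfrac12+C_1/\sqrt n\ \text{ for all }n\ge1\bigr\}$$

has probability at least $1/4$.

After $n\ge1$ calibrations, the posterior of $b$ is $\mathcal N(\bar y_n,1/n)$ restricted to $[-1,1]$. On $G$, the point $\bar y_n$ is within $C_1/\sqrt n$ of $[-1,1]$. The posterior density is then at least $c\sqrt n$ on an interval of length $1/\sqrt n$, so the posterior variance is at least $c'/n$. For $n=0$ the variance is $1/3$.

Hence, on $G$, the calibration protocol has $\Delta_t\ge\underline\Delta_t\ge c_1/(t+1)^2$ for all $t$. Until a point of $U$ is observed, $f|_U$ keeps its prior and remains independent of the other responses. During that time, $\underline\Delta_t\le\Delta_t=\Delta_0$ on $U$.

On $G$, none of the first $T$ observations therefore lies in $U$, and $V_T\ge\int_Us_0^2\,d\nu$. ∎

*Proof of Theorem 4.3(a).* Take two protocols, each with input set $\{0,1\}^L$. The first is a calibration protocol. The second is a chain that starts from $1$ and whose $i$-th operation multiplies the state by $\theta_{i,x_i}$. The $2L$ parameters $\theta_{i,j}$ are independent uniform signs. The stated values of $B$, $D$, and $\Lambda$ hold.

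Let $U$ be the inputs of the second protocol. Its responses are pairwise independent uniform signs. A first observation at $x\in U$ therefore changes the posterior mean only at $x$, so $\Delta_0(x)\le1/N$. Since $\int_Us_0^2\,d\nu=1/2$, Lemma D.1 gives the claim for $T<\sqrt{c_1N}$. ∎

*Proof of Theorem 4.3(b).* Let $\theta$ be uniform on $\{0,1\}^L$, with one bit per operation type. Put $M=2^L=N/2$, $B=\sqrt{2\log N}$, and $\epsilon=1/20$.

Each protocol is a chain of the same $L$ operation types, with settings $x\in\{0,1\}^L$ and a mode supplied as an external input. In mode 1, the state starts at $B$, and operation $i$ multiplies it by $\mathbf 1\{x_i=\theta_i\}$. In mode 2, the state starts at $\epsilon$, and operation $i$ multiplies it by $(-1)^{\theta_ix_i}$. Thus

$$f_\theta(1,x)=B\,\mathbf 1\{x=\theta\},\qquad f_\theta(2,x)=\epsilon\,(-1)^{\sum_i\theta_ix_i}.$$

The $M$ functions $f_\theta$ are orthogonal in $L^2(\nu)$, with common squared norm $S=B^2/N+\epsilon^2/2\ge1/800$. Let $\pi_t$ be the posterior probability vector, and let $p$ be its largest entry. Orthogonality gives

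$$V_t=S\Bigl(1-\sum_\theta\pi_t(\theta)^2\Bigr)\ge S(1-p),\qquad\|K_t\|_{\rm op}\le Sp.$$

*Exact IVR uses mode 1 whenever $p\le1/2$.* At every input in mode 2, Lemma B.1(iii) bounds the gain by $4Sp\,\epsilon^2=Sp/100$.

Now observe $(1,x)$, where $\pi_t(x)=p$, and let $p'$ be the updated probability of $\theta=x$. The law of $\theta$ given $\theta\ne x$ does not change. Hence

$$\mu^y-\mu_t=(p'-p)\bigl(f_x-\mathbb E_t[f\mid\theta\ne x]\bigr),$$

where $f_x$ denotes $f_\theta$ at $\theta=x$. By orthogonality, the gain is at least $S\,\mathbb E_t(p'-p)^2$.

The event $y\ge B$ has probability at least $p/2$. On this event, the odds of $\theta=x$ are multiplied by $e^{By-B^2/2}\ge N$. Since $p\ge2/N$, we obtain $p'\ge2/3$ and $p'-p\ge1/6$. The gain is therefore at least $Sp/72$, which exceeds $Sp/100$.

*Mode 1 is slow.* Let $\tau$ be the first time at which $p>1/2$, and let $\hat\theta$ be a posterior mode at time $\min\{\tau,T\}$. Then $\mathbb P(\hat\theta=\theta)\ge\frac12\mathbb P(\tau\le T)$.

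Run the same procedure with the same noise, but replace every response by zero. This run is independent of $\theta$. It queries at most $T$ inputs, all in mode 1, and returns one guess. The real run agrees with it unless $\theta$ is one of the queried inputs. Hence $\mathbb P(\hat\theta=\theta)\le(T+1)/M$.

For $T<N/8$, it follows that $\mathbb P(\tau\le T)\le1/2$. On the event $\tau>T$, we have $V_T\ge S/2$. Thus $\mathbb EV_T\ge S/4$, which proves the claim because $V_0\le S$. ∎

## E Proof of Theorem 4.5

*Proof of (a).* Assumption 3.1 holds with $B=2\Lambda$, and $I_T\le C\log T$. Theorem 4.1(a) gives the claim for Random and MaxVar. Parts (b) and (c) of that theorem, with $q=2$, give

$$\sum_{t<T}\mathbb E\|K_t\|_{\rm HS}\le C\log T$$

for both versions of IVR.

For an integer $m\ge1$, split $\mathcal X$ into at most $Cm^d$ cells of diameter at most $1/m$, each within one protocol. Let $P$ be the orthogonal projection onto functions that are constant on each cell. Since $f-\mu_t$ is $2\Lambda$-Lipschitz on each protocol,

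$$V_t=\operatorname{tr}(PK_tP)+\mathbb E_t\|(1-P)(f-\mu_t)\|^2\le Cm^{d/2}\|K_t\|_{\rm HS}+Cm^{-2}.$$

Averaging over $t<T$ gives $\mathbb EV_T\le Cm^{d/2}\log T/T+Cm^{-2}$. Take $m=\lceil(T/\log T)^{2/(4+d)}\rceil$. ∎

*Proof of (b).* Take a calibration protocol with one input, and a second protocol with one operation and input set $[0,1]^d$. On the second protocol, $\nu$ is half of Lebesgue measure.

*The response.* Put $m_0=0$, $m_1=1$, and $m_{j+1}=\lceil(1+\delta)m_j\rceil$ for $j\ge1$. Let $\epsilon_j=4^{-m_j}$, so that $\epsilon_j\le4^{-j}\le1/(2j^2)$ for $j\ge1$.

Choose disjoint slabs in $[0,1]^d$ of widths $1/(2j^2)$. In slab $j$, place $2^{l_j}$ disjoint open cubes of side $\epsilon_j$, with $l_j$ chosen so that

$$\epsilon_j^{-d}/(8j^2)\le2^{l_j}\le\epsilon_j^{-d}.$$

Index these cubes as $Q_{j,z}$ for $z\in\{0,1\}^{l_j}$, and let $U_j$ be their union. With independent uniform signs $\omega_{j,0},\dots,\omega_{j,l_j}$ for each $j$, define

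$$f(x)=\sum_{j\ge1}\sum_z\Bigl(\omega_{j,0}\prod_{i=1}^{l_j}\omega_{j,i}^{z_i}\Bigr)\operatorname{dist}\bigl(x,\mathbb R^d\setminus Q_{j,z}\bigr).$$

The cubes are disjoint, so $f$ is $1$-Lipschitz.

*The parameters.* Let $D'=\lceil3d(1+\delta)/\delta\rceil$. For $k\le D'$, put $\theta_k=\sum_{i\ge1}e_{k,i}4^{-i}$, where the digits $e_{k,i}$ are independent uniform signs.

The digit positions $m_{j-1}<i\le m_j$ hold $D'(m_j-m_{j-1})\ge3dm_j\ge l_j+1$ signs. Use these for $\omega_{j,0},\dots,\omega_{j,l_j}$.

Suppose that the first position at which two parameters differ lies in block $j$. Their distance is then at least $4^{-m_j}=\epsilon_j$. Their responses agree on $U_1,\dots,U_{j-1}$ and differ by at most $\epsilon_j$ elsewhere on $[0,1]^d$. Including $b$, Assumption 3.2 therefore holds with $D=D'+1$ and $\Lambda=1$.

*The delay.* The restriction $f|_{U_j}$ is independent of all other responses. Within $U_j$, the signs of the cubes are pairwise independent. A first observation $y$ in one cube therefore changes the posterior mean only on that cube.

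If $\omega$ is the sign of that cube, Pinsker's inequality gives $\operatorname{Var}(\mathbb E[\omega\mid y])\le2I(\omega;y)\le\epsilon_j^2$. Consequently,

$$\sup_{U_j}\Delta_0\le\epsilon_j^{d+4},\qquad\int_{U_j}s_0^2\,d\nu\ge c\,\epsilon_j^2/j^2.$$

Given $T$, take the smallest $j\ge1$ with $\epsilon_j^{d+4}<c_1/T^2$. Then $\epsilon_{j-1}\ge cT^{-2/(4+d)}$. We also have $\epsilon_j\ge\epsilon_{j-1}^{1+\delta}/4$ and $j\le m_j\le C\log(2T)$. Lemma D.1 with $U=U_j$ now gives

$$\mathbb EV_T\ge\frac{c\,T^{-4(1+\delta)/(4+d)}}{\log^2(2T)}\ge c'\,T^{-4/(4+d)-\delta},$$

where the last step uses $4/(4+d)<1$. ∎
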